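\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}

\title{A Short Proof For D-Optimal Saturated Two-Level Designs With $F_1$-Two-Factor Interactions And At Most Two Extra Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper simplifies the proof of the main result of Domagni, Hedayat and Sinha on saturated two-level designs for the mean, $k$ main effects, the interactions of the first factor with the other $k-1$, and $n$ extra main effects. For $n=0$ and $n=1$, a single block column operation identifies all the saturated designs, their determinants and all the d-optimal designs, in terms of the Hadamard maximal determinant problem. One more step gives the maximal determinant for $n=2$. We also correct a construction that was proposed for arbitrary $n$.
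\end{abstract}

\section{Introduction}

A two-level factorial design is saturated if it has exactly as many runs as there are non-negligible parameters and all of these parameters are estimable. In the linear model $Y=D\beta+\epsilon$ this says that the $\{-1,1\}$-matrix $D$ is square and non-singular. Since $\det(D^TD)=(\det D)^2$, a saturated design is d-optimal when it maximizes $|\det D|$ among the saturated designs for $\beta$.

Hedayat and Pesotan \cite{HP} constructed a saturated design for the mean, the main effects and any prescribed set of two-factor interactions. Domagni, Hedayat and Sinha \cite{DHS} studied the case in which all the interactions involve the same factor $F_1$, so that
\[
\beta=[\,F_1,\dots,F_k,\ F_0,F_{12},\dots,F_{1k},\ F^e_1,\dots,F^e_n\,]^T .
\]
Here $F_0$ is the mean and $F_1^e,\dots,F_n^e$ are the main effects of extra factors that take part in no interaction. They denote the set of saturated design matrices by $\G_n(k,1)$, or by $\G(k,1)$ when $n=0$. Let $\Theta_m$ be the largest absolute determinant of a $\{-1,1\}$-matrix of order $m$. Their main result has two parts.
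\begin{enumerate}
\item The elements of $\G(k,1)$ are the matrices $\left[\begin{smallmatrix}M&M\\-N&N\end{smallmatrix}\right]$, where $M$ and $N$ are non-singular $\{-1,1\}$-matrices of order $k$ whose first columns consist of ones. The maximal absolute determinant is $2^k\Theta_k^2$, reached exactly when $|\det M|=|\det N|=\Theta_k$ \cite[Theorem 1 and Corollary 1]{DHS}.
\item The absolute determinant in $\G_1(k,1)$ is at most $2^k\Theta_k\Theta_{k+1}$, and an explicit bordered matrix reaches this value \cite[Theorem 3 and Corollary 3]{DHS}.
\end{enumerate}

Section 2 proves both parts at once, for every $k$. We sort the runs by the level of $F_1$ and start from the \emph{less frequent} level. One block column operation then shows that $D$ is singular or makes it block triangular. The simplest earlier proofs known to us are those of \cite{DHS}, and Section 4 compares the two arguments. The same authors return to the case $n=0$ in a later article \cite{DHS2}, whose text we have not been able to consult. Section 3, which the main proof does not need, treats $n=2$ and corrects \cite[Theorem 2]{DHS}.

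The block form of the rows, which rests on writing $F_0$ as the product of $F_1$ with itself, is taken from \cite{DHS}. The column operation is also a familiar one. Sums and differences of a main effect column and an interaction column are the columns of \emph{conditional effects}; see Wu \cite{Wu}, Mukerjee, Wu and Chang \cite{MWC} and Chang \cite[Section 3.1]{Chang}. What we add is that conditioning on the less frequent level is the whole proof. Evaluating $\Theta_m$ is the Hadamard maximal determinant problem, for which see Orrick \cite{Orrick}. None of our proofs uses a result on that problem.

\section{Construction of d-optimal saturated designs in $\G(k,1)$ and $\G_1(k,1)$}

\subsection{Preliminaries}

The argument can already be seen for $k=2$ and $n=1$. In the five-run design below, add the column $F_0$ to $F_1$ and the column $F_{12}$ to $F_2$:
\[
\begin{array}{rr|rrr}
F_1&F_2&F_0&F_{12}&F_1^e\\ \hline
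1&1&1&1&1\\
1&-1&1&-1&1\\ \hline
-1&-1&1&1&1\\
-1&1&1&-1&1\\
-1&-1&1&1&-1
\end{array}
\qquad\Rightarrow\qquad
\left[\begin{array}{rr|rrr}
2&2&1&1&1\\
2&-2&1&-1&1\\ \hline
0&0&1&1&1\\
0&0&1&-1&1\\
0&0&1&1&-1
\end{array}\right].
\]
The determinant splits as $(-8)\times4$, with one factor for each level of $F_1$.

\begin{defn}
Let $k\ge1$ and $n\ge0$.
\begin{enumerate}
\item A \emph{candidate} is the design matrix for $\beta$ of any $2k+n$ runs. The order of the runs is immaterial. The non-singular candidates form the set $\G_n(k,1)$, and $\G(k,1)=\G_0(k,1)$.
\item $\M_m$ is the set of non-singular $\{-1,1\}$-matrices of order $m$ whose first column consists of ones. Negating rows preserves the absolute determinant, so its maximum over $\M_m$ is $\Theta_m$.
\end{enumerate}
\end{defn}

Consider a run with levels $x_1,\dots,x_k\in\{-1,1\}$ for $F_1,\dots,F_k$ and a row $z$ of levels for the extra factors. Since $x_1^2=1$, its row in the design matrix is
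\[
[\,x_1r\quad r\quad z\,],\qquad\text{where } r=(1,\ x_1x_2,\ \dots,\ x_1x_k).
\]
Conversely, any $x_1$, $r$, $z$ with entries $\pm1$ and $r_1=1$ come from a run, namely the one with $x_i=x_1r_i$. Fix a level $s\in\{-1,1\}$, let $f$ be the number of runs with $x_1=s$, and list these runs first. The candidates are then exactly the square $\{-1,1\}$-matrices
\begin{equation}\label{form}
D=\begin{bmatrix} sM&M&U\\ -sN&N&W\end{bmatrix}
\end{equation}
in which $M$ and $N$ have $k$ columns, the first consisting of ones, and $U$ and $W$ have $n$ columns. The upper blocks have $f$ rows. When $n=0$ the blocks $U$ and $W$ are absent.

\subsection{Saturated and saturated d-optimal design matrices}

If $n\le1$ there are at most $2k+1$ runs, so some level of $F_1$ occurs at most $k$ times. The next theorem therefore covers every candidate.

\begin{theorem}\label{main}
Let $n\in\{0,1\}$, and write a candidate $D$ in the form \eqref{form} with $f\le k$. Then $D\in\G_n(k,1)$ if and only if $M\in\M_k$ and $[\,N\ \,W\,]\in\M_{k+n}$. In that case
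\begin{equation}\label{det}
|\det D|=2^k\,|\det M|\,\bigl|\det[\,N\ \,W\,]\bigr| .
\end{equation}
The maximum of $|\det D|$ over $\G_n(k,1)$ is $2^k\Theta_k\Theta_{k+n}$. It is attained exactly when $|\det M|=\Theta_k$ and $|\det[\,N\ \,W\,]|=\Theta_{k+n}$.
\end{theorem}

\begin{proof}
Adding $s$ times the second block column to the first gives
\begin{equation}\label{tri}
\det D=\det\left[\begin{array}{c|cc}2sM&M&U\\ \hline 0&N&W\end{array}\right].
\end{equation}
If $f<k$, the first $k$ columns vanish outside $f$ rows, so they are dependent and $\det D=0$. If $f=k$, the matrix is block triangular with square diagonal blocks $2sM$ and $[\,N\ \,W\,]$. This gives \eqref{det} and the criterion for non-singularity. Finally, $M\in\M_k$ and $[\,N\ \,W\,]\in\M_{k+n}$ can be chosen freely and independently in \eqref{form}, so the product \eqref{det} is maximal exactly when each factor is.
\end{proof}

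The two parts of the result of \cite{DHS} are the cases $n=0$ and $n=1$. We record them in their original form.

\begin{corollary}[{\cite[Theorem 1 and Corollary 1]{DHS}}]
The elements of $\G(k,1)$ are the matrices $D=\left[\begin{smallmatrix}M&M\\-N&N\end{smallmatrix}\right]$ with $M,N\in\M_k$. Such a matrix is d-optimal if and only if $|\det M|=|\det N|=\Theta_k$, and then $|\det D|=2^k\Theta_k^2$.
\end{corollary}

\begin{proof}
By Theorem \ref{main}, both levels of $F_1$ occur $k$ times in an element of $\G(k,1)$. Hence the theorem applies with $s=1$.
\end{proof}

\begin{corollary}[{\cite[Theorem 3 and Corollary 3]{DHS}}]
Every $D\in\G_1(k,1)$ satisfies $|\det D|\le2^k\Theta_k\Theta_{k+1}$. If $A=\left[\begin{smallmatrix}M_0&-c_0\\ r_0^T&1\end{smallmatrix}\right]\in\M_{k+1}$ and $N_0\in\M_k$ have maximal absolute determinants, then
\[
\begin{bmatrix}M_0&M_0&-c_0\\ -N_0&N_0&-c_0\\ r_0^T&r_0^T&1\end{bmatrix}
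\]
belongs to $\G_1(k,1)$ and attains the bound.
\end{corollary}

\begin{proof}
With its middle block row listed first, this matrix is \eqref{form} with $s=-1$, $M=N_0$, $U=-c_0$ and $[\,N\ \,W\,]=A$. Both claims follow from Theorem \ref{main}.
\end{proof}

\subsection{Algorithm for the construction of all elements of $\G(k,1)$ and $\G_1(k,1)$}\label{algo}

By Theorem \ref{main}, the following steps produce every saturated design, and every d-optimal one, for $n\in\{0,1\}$.
\begin{itemize}
\item \textbf{Step 1}: Take $M\in\M_k$ and $A\in\M_{k+n}$. For d-optimality, take $|\det M|=\Theta_k$ and $|\det A|=\Theta_{k+n}$.
\item \textbf{Step 2}: Cut $A$ after its $k$th column as $A=[\,N\ \,W\,]$. Take any sign $s$ and any $k\times n$ matrix $U$ with entries $\pm1$, and form \eqref{form}.
\end{itemize}

\section{Construction of saturated designs in $\G_n(k,1)$}

The assumption $n\le1$ served only to guarantee a level with $f\le k$. For every $n$, identity \eqref{tri} shows that $D$ is singular when $f<k$ and that \eqref{det} holds when $f=k$. Thus the algorithm of Section \ref{algo} yields elements of $\G_n(k,1)$ for all $k$ and $n$, although for $n\ge2$ it may miss the d-optimal ones.

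\subsection{The construction by repeated rows}

Let $n\ge1$, let $g\in\G(k,1)$ have rows $g_1,\dots,g_{2k}$, and let $B\in\M_n$ have rows $b_1,\dots,b_n$. Let $G$ be an $n\times2k$ matrix whose $p$th row is $g_{l(p)}$, and let $V$ be a $2k\times n$ matrix whose $i$th row is $b_{j(i)}$. Theorem 2 of \cite{DHS} states that, for all index maps $l$ and $j$, the matrix
\[
E=\begin{bmatrix}g&-V\\ G&B\end{bmatrix}
\]
belongs to $\G_n(k,1)$. For $n\ge2$ this needs a further condition. If $l(1)=j(2)=1$ and $l(2)=j(1)=2$, then four rows of $E$ satisfy
\[
[\,g_1\ \ {-b_2}\,]+[\,g_2\ \ b_2\,]=[\,g_2\ \ {-b_1}\,]+[\,g_1\ \ b_1\,],
\]
so $E$ is singular. The exact condition is as follows.

\begin{theorem}
The matrix $E$ belongs to $\G_n(k,1)$ if and only if the map $\varphi=l\circ j$ of $\{1,\dots,2k\}$ into itself has no cycle of even length.
\end{theorem}

\begin{proof}
Each row of $E$ is a row of $g$ followed by $n$ signs, so $E$ is a candidate. Under the invertible substitution $x=gu$, $y=Bv$, the system $E\left[\begin{smallmatrix}u\\v\end{smallmatrix}\right]=0$ becomes $x_i=y_{j(i)}$ and $y_p=-x_{l(p)}$. Hence $E$ is singular if and only if some $x\ne0$ satisfies $x_i=-x_{\varphi(i)}$ for all $i$.

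If all cycles are odd, a solution vanishes on each cycle. It then vanishes everywhere, because iterating $\varphi$ leads every index into a cycle. If $i_0$ lies on an even cycle, put $x_i=(-1)^t$ when $\varphi^t(i)=i_0$ for some $t\ge0$, and $x_i=0$ otherwise. Two such values of $t$ differ by a multiple of the cycle length, so $x$ is well defined, and it is a non-zero solution.
\end{proof}

\subsection{D-optimal design in $\G_2(k,1)$}

With two extra factors only one new frequency, $f=k+1$, has to be considered.

\begin{theorem}\label{two}
The maximum of $|\det D|$ over $\G_2(k,1)$ is $2^k\max\{\Theta_k\Theta_{k+2},\ 2\Theta_{k+1}^2\}$.
\end{theorem}

\begin{proof}
There are $2k+2$ runs, so we can choose $s$ with $f\le k+1$. By \eqref{tri}, the maximum over the candidates with $f\le k$ is $2^k\Theta_k\Theta_{k+2}$.

Let $f=k+1$, and write $U=[\,u_1\ u_2\,]$ and $W=[\,w_1\ w_2\,]$. In \eqref{tri}, subtract $s/2$ times the first block column from the second to obtain
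\[
\det D=\det\begin{bmatrix}2sM&0&u_1&u_2\\ 0&N&w_1&w_2\end{bmatrix}.
\]
Apply the Laplace expansion along the first $k+1$ rows. In a non-zero term, the minor from these rows uses all the first $k$ columns and none of the next $k$, hence exactly one of the last two. Therefore
\[
|\det D|=2^k\,\bigl|\det[M\ u_1]\det[N\ w_2]-\det[M\ u_2]\det[N\ w_1]\bigr|\le2^{k+1}\Theta_{k+1}^2 .
\]
Equality holds if $[M\ u]\in\M_{k+1}$ has absolute determinant $\Theta_{k+1}$ and we set $N=M$, $u_1=u_2=w_2=u$ and $w_1=-u$.
\end{proof}

\begin{remark}
Both terms of the maximum are needed, as the known values of $\Theta_m$ show (see \cite{Orrick}). For $k=3$ we have $\Theta_3\Theta_5=4\cdot48<2\cdot16^2=2\Theta_4^2$. For $k=10$, the values $\Theta_{10}=144\cdot2^9$, $\Theta_{11}=320\cdot2^{10}$ and $\Theta_{12}=1458\cdot2^{11}$ give
\[
\Theta_{10}\Theta_{12}=209952\cdot2^{20}>204800\cdot2^{20}=2\Theta_{11}^2 .
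\]
So every d-optimal design in $\G_2(10,1)$ is unbalanced in $F_1$, with $10$ runs at one level and $12$ at the other.
\end{remark}

\section{Discussion about $\G(k,1)$ and $\G_1(k,1)$: comparison of the proofs}

In \cite{DHS} the two classes are treated one after the other. For $\G(k,1)$, a row dependence argument shows that $M$ and $N$ are square and invertible, and a Schur complement then gives the determinant. An element of $\G_1(k,1)$ is next written as an element of $\G(k,1)$ bordered by a row and a column. Its determinant is bounded through three more Schur complement identities, with cases according to the type of the added row and to whether a perturbed block is singular. A further calculation shows that the bound is attained.

Theorem \ref{main} replaces all these steps by \eqref{tri}. The saving is greatest for $n=1$. Bordering separates one run from the others at the same level of $F_1$, and the Schur complements then have to reunite them in a matrix of order $k+1$. In \eqref{form} that matrix, $[\,N\ \,W\,]$, is present from the start. No inverse is taken, no invertible submatrix has to be located, and the case $n=1$ does not rely on the case $n=0$. Since \eqref{det} is an identity between freely chosen blocks, it gives the bound, its attainment and all the cases of equality together. It also shows that $U$ has no influence on the determinant, so the choice $U=-c_0$ made in \cite{DHS} is one of $2^k$ equally good choices.

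\section{Concluding remarks}

With at most one extra factor, a saturated design for $\beta$ amounts to two saturated main effect plans, one at each level of $F_1$, and its absolute determinant is $2^k$ times the product of theirs. With two extra factors the two levels can also share the additional runs, which accounts for the second term in Theorem \ref{two}. For $n\ge3$ our argument gives the lower bound $2^k\Theta_k\Theta_{k+n}$ for the maximal absolute determinant in $\G_n(k,1)$, but we do not determine the maximum.

\end{document}
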